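# When Is an Ericson Peak a Resonance? Line Shape and Sharp Threshold for Broken Time-Reversal Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ericson regime many resonances overlap, and a peak of the cross section need not belong to any one of them. We ask how high a peak must be before it does. We use the Heidelberg approach with unitary symmetry at the band center, and send first the matrix dimension and then the sum of the transmission coefficients to infinity. The transmission coefficients $T_a,T_b$ of the exit and entrance channels stay away from zero, while the others are arbitrary. We condition an off-diagonal cross section on a value far above its mean and away from the unitarity limit. We prove that the amplitude is then a Breit–Wigner line whose width is an explicit function of its height. If this width is below the Weisskopf width, exactly one pole lies in the resonance gap near the peak, at the Breit–Wigner position. If it is above, the gap is empty there. For equivalent channels the first case never occurs. If the remaining channels share one transmission coefficient $T$, it occurs if and only if $1/T_a+1/T_b>1+2/T$, and then above a unique threshold height.

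*Introduction* — Ericson showed that strongly overlapping resonances produce peaks by random interference [1,2]. The amplitude is Gaussian, and its correlation length is the Weisskopf width $\Gamma$. Köhnes, Che, Dietz and Guhr [3] recently derived the Gaussian law and its leading correction from the exact distributions of Ref. [4]. The other symmetry classes are treated in Ref. [5]. In this regime the poles form a dense cloud, separated from the real axis by a gap of size $\Gamma/2$ [6–8]. Poles inside the gap are possible but rare [7,9].

Suppose now that an exceptionally high peak is observed. Is it a large fluctuation, or the trace of one of these rare long-lived states? Neither the distribution of the cross section nor that of the poles decides this, since the question concerns their joint law. Gaussian theory [10] predicts the full width $2\Gamma$ at every height, but it does not apply in the tail. Line shapes have been studied for a special state put into the model by hand [11], and for deep reflection dips with one channel [12]. To our knowledge, the line shape and the poles that accompany a large cross section have not been determined; see Ref. [13] for a recent review. We determine the line shape and the poles in the gap.

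*Scattering process and Heidelberg approach* — For $M$ channels the scattering matrix is [14]

$$
S(E)=1-2iV^\dagger X(E)^{-1}V,\qquad X(E)=E-H+iVV^\dagger . \tag{1}
$$

Here $H$ is an $N\times N$ matrix from the Gaussian Unitary Ensemble (GUE) with $\langle |H_{ij}|^2\rangle=1/N$. The fixed $N\times M$ matrix $V$ satisfies $V^\dagger V=\gamma=\mathrm{diag}(\gamma_c)$ with $\gamma_c>0$. We work near $E=0$, where the mean level spacing is $D=\pi/N$. The average $S$ matrix $r=\mathrm{diag}(r_c)$ and the transmission coefficients are

$$
r_c=\frac{1-\gamma_c}{1+\gamma_c},\qquad T_c=1-r_c^2 .
$$

The poles are the zeros of $\chi(E)=\det X(E)$.

*Ericson regime and results* — We set

$$
\Theta=2\pi\Xi=\sum_cT_c,\qquad \Gamma=\Xi D .
$$

The Ericson regime is $\Xi\gg1$. Fix $a\ne b$ and $0<\epsilon<1/2$, and assume

$$
T_a,T_b\ge\epsilon,\qquad 0\le\sigma\le1-\epsilon . \tag{2}
$$

We condition on $|S_{ab}(0)|^2=\sigma$, using the continuous density of Appendix D.

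A random variable is $O_P(\Xi^\alpha)$ if the following holds. For each $\delta>0$ there are $C$ and $\Xi_0$, depending only on $\delta$ and $\epsilon$, such that for $\Xi\ge\Xi_0$ the probability that its modulus exceeds $C\Xi^\alpha$ has $\limsup_{N\to\infty}$ at most $\delta$. "With high probability" refers to the same order of limits. All estimates are thus uniform in $M$ and in the other $T_c$. Positive constants $c,C$ may depend on $\epsilon$.

Define $u\ge0$ by

$$
\sigma=\frac{T_au}{1+T_au}\;\frac{T_b(1+u)}{1+T_bu}. \tag{3}
$$

The right side increases from $0$ to $1$, and $u\le C$ under (2). In the notation of Ref. [3], $1+2u$ is the noncompact integration variable $\lambda_1$. The peak width will be $\Gamma_p$, where

$$
\boxed{\;\frac{\Gamma_p}{\Gamma}=\frac{2(1+u)(1+T_au)(1+T_bu)}{1+2u+(T_a+T_b-T_aT_b)u^2}\;\frac{\sum_c' T_c/(1+T_cu)}{\sum_c'T_c}\;} \tag{4}
$$

and a prime excludes $c=a,b$. Finally, let

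$$
K=\{E\in\mathbb C:\ |E|\le\Gamma/\epsilon,\ \ \mathrm{Im}\,E\ge-(1-\epsilon)\Gamma/2\}.
$$

Under (2) and the conditioning, we prove three statements.

**(i) Line shape.** Uniformly for real $|E|\le\Gamma/\epsilon$,

$$
S_{ab}(E)=S_{ab}(0)\,\frac{i\Gamma_p/2}{E+i\Gamma_p/2}+O_P(\Xi^{-1/2}). \tag{5}
$$

**(ii) Fluctuation.** If $\Gamma_p\ge\Gamma$, then with high probability $K$ contains no pole.

**(iii) Resonance.** If $\Gamma_p\le(1-2\epsilon)\Gamma$, then with high probability $K$ contains exactly one pole. It lies at $-i\Gamma_p/2+\Gamma\,O_P(\Xi^{-1/2})$.

The first term of (5) dominates as soon as $\sigma\gg1/\Xi$, that is, far above the mean cross section. We call the peak a resonance in case (iii). We make no statement about poles of width greater than $\Gamma$.

*Starting point: the scattering state as a doorway* — The wave function excited through channel $b$ at the peak energy, its outgoing amplitudes and its inverse dwell time are

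$$
\phi=2iX(0)^{-1}Ve_b,\qquad y=S(0)e_b=e_b-V^\dagger\phi,\qquad \omega=\frac{4N}{\|\phi\|^2},
$$

the last in units of the inverse Heisenberg time. Here $e_b$ is a unit basis vector and $\|y\|=1$. We treat $\phi$ as a doorway state in Feshbach's sense [11], although it is selected by the observation and is not part of the model.

Let $H_0$ and $V_0$ be the projections of $H$ and $V$ to $\phi^\perp$. They define a background system with $X_0$, $S_0$ and $\chi_0$ as in (1). Since $X(0)^\dagger=X(0)-2iVV^\dagger$, we have

$$
X(0)\phi=2iVe_b,\qquad \phi^\dagger X(0)=-2iy^\dagger V^\dagger .
$$

The Schur complement of $X_0$ in $X$, multiplied by $\|\phi\|^2$, is therefore

$$
E\|\phi\|^2+2i(1-\bar y_b)+2iy^\dagger(1-S_0)e_b=2i\Delta(E),
$$

where

$$
\Delta(E)=1-y^\dagger S_0(E)e_b-i\,\frac{\Theta}{\omega}\,\frac{E}{\Gamma}. \tag{6}
$$

Block inversion gives

$$
X^{-1}=X_0^{-1}+\frac{(\phi-2iX_0^{-1}V_0e_b)(\phi^\dagger+2iy^\dagger V_0^\dagger X_0^{-1})}{2i\Delta}.
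$$

Hence, exactly,

$$
S=S_0+\frac{(y-S_0e_b)(e_b^\dagger-y^\dagger S_0)}{\Delta},\qquad \chi=\frac{2i}{\|\phi\|^2}\,\chi_0\,\Delta . \tag{7}
$$

Because $\phi$ depends on $H$, the background is not a GUE. Let $\mathbb P_*$ be the law of an $(N-1)$-dimensional GUE matrix $H_0$ of variance $1/N$, reweighted by $|\chi_0(0)|^2$. We need two facts, both proved in the Endmatter.

First, the background has no structure in $K$. Suppose that $V_0^\dagger V_0\to\gamma$ as $N\to\infty$. Under $\mathbb P_*$, with high probability $\chi_0$ has no zero in $K$, and for any fixed unit vectors $x,x'$,

$$
\sup_{E\in K}\big|x^\dagger(S_0(E)-r)x'\big|=O_P(\Xi^{-1/2}). \tag{8}
$$

The constants do not depend on $x,x'$ (Appendices A–C).

Second, as $N\to\infty$ the density of $(y,\omega)$ on $\{\|y\|=1\}\times(0,\infty)$ becomes proportional to

$$
\omega^Me^{-\omega q(y)}J(y),\qquad q(y)=\sum_c\frac{|y_c-r_b\delta_{cb}|^2}{T_c}, \tag{9}
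$$

where $c\le J\le4$ for large $\Xi$. The convergence holds in total variation, also on each slice $|y_a|^2=\sigma$. For fixed $(y,\omega)$ and large $N$, the conditional law of $H_0$ is at most $C\,\mathbb P_*$ (Appendix D).

We may thus apply (8) with $x=y$ or $x=e_a$ at fixed $(y,\omega)$, and then integrate over $(y,\omega)$ by Fatou's lemma. The background estimates therefore remain valid under the conditioning, however rare the peak is.

*Derivation of the line shape* — It remains to locate $y_b$ and $\omega$. Dropping $J$ changes probabilities only by a bounded factor, so we drop it. Put

$$
t=1-\sigma-|y_b|^2,\qquad Z=\omega t,\qquad y_*=\frac{r_b}{1+T_bu}.
$$

Equation (3) is equivalent to the completion of the square

$$
\frac{\sigma}{T_a}+\frac{|y_b-r_b|^2}{T_b}=ut+\Big(u+\frac1{T_b}\Big)|y_b-y_*|^2. \tag{10}
$$

Let $\xi_c$ be independent standard complex Gaussians, and let $f_u$ be the density of $\sum_c'T_c|\xi_c|^2/(1+T_cu)$. The Gaussian integral over the $y_c$ with $c\ne a,b$, at fixed $\sum_c'|y_c|^2=t$, is proportional to $\omega^{3-M}f_0(\omega t)$. Moreover, $f_0(Z)e^{-uZ}=f_u(Z)\prod_c'(1+T_cu)^{-1}$. The joint density of $(\sigma,y_b,Z)$ is thus proportional to

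$$
\frac{f_u(Z)}{\prod_c'(1+T_cu)}\;W,\qquad W=\frac{Z^3}{t^4}\exp\Big(-\frac Zt\Big(u+\frac1{T_b}\Big)|y_b-y_*|^2\Big). \tag{11}
$$

At $y_b=y_*$ the variable $t$ takes the value

$$
t_*=\frac{T_b\,[1+2u+(T_a+T_b-T_aT_b)u^2]}{(1+T_au)(1+T_bu)^2}\ge c .
$$

Define $I_j(Z)=\int_{t>0}|y_b-y_*|^{2j}\,W\,d^2y_b$ for $j=0,1$, and note that $|t-t_*|\le2|y_b-y_*|$. The region $t\ge t_*/2$ contributes at most $CZ^{2-j}$, by a Gaussian integral. In the remaining region $|y_b-y_*|\ge t_*/4$, so it contributes at most $\pi\, 4^jZ^3\int_0^\infty t^{-4}e^{-cZ/t}dt\le C$. For a lower bound we keep only the disc $|y_b-y_*|\le t_*/(4\sqrt Z)$. This gives

$$
I_j\le C(1+Z^{2-j}),\qquad I_0\ge cZ^2\quad(Z\ge1).
$$

Under $f_u$ the mean of $Z$ is $Z_u=\sum_c'T_c/(1+T_cu)$, which is of order $\Xi$. Its cumulants of orders two to four are $O(\Xi)$. Hence $\int f_uI_0\,dZ$ is of order $\Xi^2$, while

$$
\int f_uI_1\,dZ=O(\Xi),\qquad \int(Z-Z_u)^2f_uI_0\,dZ=O(\Xi^3).
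$$

Chebyshev's inequality now yields

$$
y_b=y_*+O_P(\Xi^{-1/2}),\qquad \frac\Theta\omega=\frac{\Theta t_*}{Z_u}+O_P(\Xi^{-1/2}). \tag{12}
$$

The same bounds measure the rarity of the peak. Up to bounded factors, the density of the cross section at $\sigma$ is $\prod_c'(1+T_cu)^{-1}$ times its density at zero.

We insert (8) and (12) into (6). Using $1-r_by_*=T_b(1+u)/(1+T_bu)$ and $\Theta=\sum_c'T_c+O(1)$, we obtain, uniformly on $K$,

$$
\Delta(E)=(1-r_by_*)\Big(1-\frac{2iE}{\Gamma_p}\Big)+O_P(\Xi^{-1/2}), \tag{13}
$$

with $\Gamma_p$ given by (4). On the real axis the main term has modulus at least $\epsilon$. By (7),

$$
S_{ab}=(S_0)_{ab}+\big(y_a-(S_0)_{ab}\big)\,\frac{1-y^\dagger S_0e_b}{\Delta}.
$$

Since $(S_0)_{ab}=O_P(\Xi^{-1/2})$ and $y_a=S_{ab}(0)$, this proves (i).

*Transition to a resonance* — With high probability $\chi_0$ has no zero in $K$. Then $\Delta$ is holomorphic there, and by (7) its zeros are exactly the poles in $K$. The main term of (13) is linear in $E/\Gamma$, with slope of modulus between $c$ and $C$. Every zero of $\Delta$ in $K$ thus lies within $\Gamma\,O_P(\Xi^{-1/2})$ of $-i\Gamma_p/2$.

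In case (ii) this point is at least $\epsilon\Gamma/2$ away from $K$, so there is no zero. In case (iii) it is inside $K$, at least $\epsilon\Gamma/2$ from the boundary, and Rouché's theorem gives exactly one zero. This proves (ii) and (iii).

The detachment resembles the outlier transitions of deformed random matrices [15,16]. Here the ensemble is unchanged, and the control parameter is the observed height. Formula (4) shows when the transition occurs.

If the unobserved channels are the weakest ones, say $T_c\le T_a\le T_b$ for all $c\ne a,b$, then

$$
\frac{\Gamma_p}\Gamma\ge\frac{2(1+u)(1+T_bu)}{1+2u+2T_bu^2}>1 .
$$

In particular, *for equivalent channels a peak of any fixed height $\sigma<1$ is not a resonance.*

Next let $T_c=T$ for all $c\ne a,b$, and write $s=T_a+T_b$ and $p=T_aT_b$. Then $\Gamma_p-\Gamma$ has the sign of

$$
1+(2s-T)u+(s+3p-2T)u^2+\big(2p-T(s-p)\big)u^3. \tag{14}
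$$

The last three coefficients become negative when $T$ exceeds, respectively,

$$
2s\ \ge\ \frac{s+3p}2\ \ge\ \frac{2p}{s-p}.
$$

The second inequality holds because $(s+3p)(s-p)-4p=(s^2-4p)+p(2s-3p)\ge0$. So the coefficients change sign at most once. By Descartes' rule, (14) has a positive root if and only if

$$
\frac1{T_a}+\frac1{T_b}>1+\frac2T , \tag{15}
$$

and this root is unique and simple. Through (3) it defines a threshold $\sigma_*<1$. Higher peaks are resonances and lower ones are not. For example, $T=1$ and $T_a=T_b<2/3$ give

$$
\frac{\Gamma_p}{\Gamma}=\frac{2(1+T_au)}{1+(2-T_a)u},\qquad \sigma_*=\frac{3T_a^2}{4(1-T_a)} .
$$

*Comparison with known results* — For low peaks, (4) becomes

$$
\frac{\Gamma_p}{2\Gamma}=1-\Big(1-T_a-T_b+\frac{\sum_c'T_c^2}{\sum_c'T_c}\Big)u+O(u^2).
$$

The leading term is the Gaussian prediction. With many weak unobserved channels, peaks initially narrow with height if $T_a+T_b<1$ and broaden if $T_a+T_b>1$. The same combination $1-T_a-T_b$ fixes the sign of the correction to the Gaussian in Ref. [3].

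Two further checks concern (9). For $M=1$, Appendix B gives $\langle S_0(0)\rangle_*\to2r/(1+r^2)$. Then $J\propto|y-r|^2$, and (9) reduces to the Poisson kernel [17]. For ideal channels $q=1$, so $\omega$ has density $\omega^Me^{-\omega}/M!$, in agreement with the law of the time-delay matrix [18].

*Conclusion* — For unitary symmetry and under (2), every high Ericson peak is a Breit–Wigner line, in modulus and in phase. A good Breit–Wigner fit is therefore no evidence for a long-lived state. The width decides: the peak belongs to an isolated pole in the gap if its full width is below the Weisskopf width, and not if it is above. Equation (4) turns this into a criterion on the height. The critical window $\Gamma_p\approx\Gamma$ and the time-reversal invariant classes remain open.

## Endmatter

*Appendix A: Averages of determinants* — This step follows Ref. [8]; see also Proposition A.1 of Ref. [16]. Let $H$ be a GUE matrix of variance $1/N$ and dimension $n=N-O(1)$, and put $a_k(n)=\langle\det H^{2k}\rangle$. Let $Y_1,\dots,Y_{2k}$ be $M\times M$ matrices, bordered with zeros when added to $H$, and let $Y=\bigoplus_j Y_j$. Locally uniformly in the $\zeta_j\in\mathbb C$ and the $Y_j$,

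$$
\frac{\big\langle\prod_{j=1}^{2k}\det(D\zeta_j-H+Y_j)\big\rangle}{a_k(n)}\longrightarrow\int dQ\;e^{-i\pi\sum_j\zeta_jQ_{jj}}\det\big(1-iY(Q\otimes1_M)\big). \tag{A1}
$$

Here $Q=ULU^\dagger$, with $L=\mathrm{diag}(1_k,-1_k)$ and $U$ Haar distributed.

To see this, write the determinants as Grassmann integrals, average over $H$, and decouple the quartic term. With $\zeta=\mathrm{diag}(\zeta_j)$, the numerator becomes exactly the average of

$$
\det(D\zeta+iQ)^{n-M}\det\big((D\zeta+iQ)\otimes1_M+Y\big)
$$

over a $2k\times2k$ GUE matrix $Q$ of variance $1/N$. The denominator is the case $\zeta=0$, $Y=0$.

By Laplace's method, only eigenvalues of $Q$ near $\pm1$ contribute, up to exponentially small terms. Because of the Vandermonde factor, the sector with $m$ positive eigenvalues has relative weight $N^{-[m^2+(2k-m)^2]/2}$. Thus $m=k$ dominates. In that sector $\det(iQ)>0$, and the integrand divided by $\det(iQ)^n$ tends to the integrand of (A1).

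*Appendix B: Second moments of the background* — Write $E=\Gamma w$ and define the entire functions

$$
d(w)=e^{i\pi\Xi w}\frac{\chi_0(\Gamma w)}{\chi_0(0)},\qquad g(w)=d(w)\;x^\dagger(S_0(\Gamma w)-r)x' .
$$

The weight in $\mathbb P_*$ cancels the denominators of $|d|^2$ and $|g|^2$, so (A1) with $k=1$ applies. Controlling a spectrum through second moments of its characteristic polynomial is an idea we take from Ref. [19].

Put $Q_{11}=-Q_{22}=\lambda=1-2v$, so that $v$ is uniform on $[0,1]$. Define

$$
\delta_c=1+2\lambda\gamma_c+\gamma_c^2=(1+\gamma_c)^2(1-T_cv),\qquad \mu_c=\frac{T_c}{1-T_cv},\qquad F(v)=\prod_c(1-T_cv),
$$

and let $\delta,\mu$ be the corresponding diagonal matrices. We generate the matrix element by a source $j$:

$$
\chi_0\;x^\dagger(S_0-r)x'=\big(x^\dagger(1-r)x'-2i\partial_j\big)\det\big(X_0+jV_0x'x^\dagger V_0^\dagger\big)\Big|_{j=0}.
$$

By unitary invariance, the limit is governed by $Y_1=i\gamma+j\gamma^{1/2}x'x^\dagger\gamma^{1/2}$ and $Y_2=Y_1^\dagger$. At $j=0$ the matrix $Q\otimes1-iY$ has square $1_2\otimes\delta$, which gives its inverse. The source has rank two, and the determinant in (A1) equals

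$$
\Big[\big|1-ij\,x^\dagger\gamma(\lambda+\gamma)\delta^{-1}x'\big|^2+|j|^2(1-\lambda^2)(x^\dagger\gamma\delta^{-1}x)(x'^\dagger\gamma\delta^{-1}x')\Big]\prod_c\delta_c .
$$

Now $4\gamma\delta^{-1}=\mu$ and $1-r-2\gamma(\lambda+\gamma)\delta^{-1}=v\,r\mu$. Hence, locally uniformly in $w$,

$$
\langle|g(w)|^2\rangle_*\to\frac{\int_0^1e^{-2\Theta v\,\mathrm{Im}\,w}F(v)B(v)\,dv}{\int_0^1F(v)\,dv},
$$

where

$$
B=v^2|x^\dagger r\mu x'|^2+v(1-v)(x^\dagger\mu x)(x'^\dagger\mu x').
$$

The same formula with $B=1$ holds for $d$.

We have $|r_c|\mu_c\le(1-T_cv)^{-1/2}$ and $(1-v)\mu_c\le1$. Thus $B\le2v/(1-v\max_cT_c)$, and so $FB\le2e\,v\,e^{-\Theta v}$. Also $(1-v)^\Theta\le F\le e^{-\Theta v}$, whence $\int_0^1F\,dv\ge1/(\Theta+1)$. For $\mathrm{Im}\,w>-1/2$ this yields

$$
\lim_N\langle|d|^2\rangle_*\le\frac{\Theta+1}{\Theta(1+2\,\mathrm{Im}\,w)},\qquad \lim_N\langle|g|^2\rangle_*\le\frac{2e(\Theta+1)}{\Theta^2(1+2\,\mathrm{Im}\,w)^2}. \tag{B1}
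$$

Let $K'$ be defined like $K$, with $\epsilon/2$ in place of $\epsilon$. The mean value inequality on discs of fixed radius turns (B1) into

$$
\sup_{\Gamma w\in K'}|d|=O_P(1),\qquad \sup_{\Gamma w\in K'}|g|=O_P(\Xi^{-1/2}). \tag{B2}
$$

*Appendix C: The background has no poles in the gap* — We count eigenpairs of $H_0-iV_0V_0^\dagger$ by the Kac–Rice formula [20], as in Ref. [21]. The formula gives the weighted mean number of zeros of a smooth nondegenerate Gaussian field. One integrates the density of the field at zero times the conditional mean of the weight times the modulus of the Jacobian.

Let $\psi$ be a unit vector modulo phase, $\Pi=1-\psi\psi^\dagger$, and $z=E-i\|V_0^\dagger\psi\|^2$ with $E$ real. Then $(z,\psi)$ is an eigenpair exactly when

$$
E-\psi^\dagger H_0\psi=0,\qquad \Pi(H_0-iV_0V_0^\dagger)\psi=0 .
$$

Let $\chi_\psi$ be the characteristic polynomial of the system projected to $\psi^\perp$. It is independent of $H_0\psi$. At an eigenpair the Jacobian is $|\chi_\psi(z)|^2$, and $\chi_0(0)=-z\chi_\psi(0)$. The mean number of poles in $K'$ under $\mathbb P_*$ is therefore

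$$
\frac{b_N}{\langle|\chi_0(0)|^2\rangle}\int_{z\in K'}dE\,d\psi\;e^{-NE^2/2-N\|\Pi V_0V_0^\dagger\psi\|^2}\,|z|^2\,\big\langle|\chi_\psi(z)\chi_\psi(0)|^2\big\rangle . \tag{C1}
$$

Here $d\psi$ is normalized, and $b_N$ does not depend on $V_0$.

Rescaling $z=D\zeta$ and applying (A1) produces the prefactor $c_N=b_ND^3a_2(N-2)/a_1(N-1)$. To see that $c_N$ is bounded, take $V_0=0$. Then (C1) gives the level density $c_N\zeta^2(\varphi(\zeta)+o(1))$, with $\varphi$ continuous and $\varphi(0)=1$. But $\mathbb P_*$ then describes an $N$-dimensional GUE with one level pinned at zero. In terms of GUE correlation functions its density is $R_2(0,\zeta)/R_1(0)\le R_1(\zeta)\to1$. So $c_N$ is bounded.

For general $V_0$, put $\tau=-4\pi\,\mathrm{Im}\,\zeta=4N\|V_0^\dagger\psi\|^2$. On $K'$ we have $0\le\tau\le(1-\epsilon/2)\Theta$, and so $V_0^\dagger\Pi V_0\to\gamma$ uniformly. We use (A1) with $k=2$, energies $(\zeta,0,\bar\zeta,0)$ and $Y=iL\otimes\gamma$.

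By the cosine–sine decomposition, the diagonal blocks of $Q$ have eigenvalues $1-2v_j$ and $-(1-2v_j)$, with $0\le v_1\le v_2\le1$. The determinant in (A1) equals $F(v_1)F(v_2)\prod_c(1+\gamma_c)^4$. The exponential has modulus

$$
e^{-\tau(Q_{11}-Q_{33})/4}\le e^{-\tau/2+\tau v_2}.
$$

Since $F(v_2)e^{\tau v_2}\le1$, the limit in (A1) is at most $e^{-\tau/2}\prod_c(1+\gamma_c)^4$. By Appendix B,

$$
\lim_N\frac{\langle|\chi_0(0)|^2\rangle}{a_1(N-1)}\ge\frac{\prod_c(1+\gamma_c)^2}{\Theta+1}.
$$

Finally, $\sqrt N\,V_0^\dagger\psi\to\gamma^{1/2}\xi$ in law. Thus $\tau\to4\sum_c\gamma_c|\xi_c|^2$, and the exponent in (C1) tends to $-\sum_c\gamma_c^2|\xi_c|^2$. The channel-dependent factors combine to

$$
\prod_c(1+\gamma_c)^2e^{-(2\gamma_c+\gamma_c^2)|\xi_c|^2}.
$$

This is the change of measure $\xi_c\to\xi_c/(1+\gamma_c)$, which turns $\tau$ into $\sum_cT_c|\xi_c|^2$. Since $|\zeta|\le C\Xi$, the $\limsup$ of (C1) is at most

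$$
C\,\Xi^4\;\mathbb P\Big(\sum_cT_c|\xi_c|^2\le(1-\epsilon/2)\Theta\Big)\le C\,\Xi^4e^{-\epsilon^2\Theta/8},
$$

by Chernoff's bound. So with high probability $d$ has no zero for $\Gamma w\in K'$.

On this event let $A=\sup_{K'}|d|$, which is $O_P(1)$ by (B2). The function $\ln(A/|d|)$ is harmonic and nonnegative, and it equals $\ln A$ at $w=0$. Harnack's inequality gives $|d|\ge A^{1-C}$ on $K$. Dividing $g$ by $d$ proves (8).

*Appendix D: Law of the scattering state* — For almost every $H$,

$$
1=\int d\phi\;|\chi(0)|^2\,\delta\big(X(0)\phi-2iVe_b\big).
$$

The delta function is justified by adding an independent Gaussian vector to the source, changing variables, and letting its variance vanish.

One of the $2N$ real constraints does not involve $H$. It is the imaginary part of the component along $\phi$, and it reads $(\|y\|^2-1)/\|\phi\|=0$. The others require $H\phi=h$, where $h=-iV(e_b+y)$. At fixed $\phi$, the vector $H\phi$ is Gaussian and independent of $H_0$. The joint law of $(\phi,H_0)$ is therefore proportional to

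$$
\delta(\|y\|^2-1)\,\|\phi\|^{2-2N}\exp\Big(-\frac{N\|h\|^2}{\|\phi\|^2}+\frac{N(\phi^\dagger h)^2}{2\|\phi\|^4}\Big)\,|\chi(0)|^2\,d\phi\;\mathbb P_{\rm GUE}(dH_0).
$$

By (7),

$$
|\chi(0)|^2=4\|\phi\|^{-4}\,|\chi_0(0)|^2\,|1-y^\dagger S_0(0)e_b|^2 .
$$

Given $\phi$, the matrix $H_0$ thus has density $|1-y^\dagger S_0(0)e_b|^2/J_N$ with respect to $\mathbb P_*$, where $J_N$ normalizes it. By unitarity, both the numerator and $J_N$ are at most $4$.

At fixed $(y,\omega)$,

$$
V_0^\dagger V_0=\gamma-\frac{\omega}{4N}(e_b-y)(e_b-y)^\dagger\to\gamma .
$$

By (A1), $J_N$ converges to a function $J(y)$. By (B1) at $w=0$,

$$
\sqrt{J}\ge|1-r_b\bar y_b|-C\Xi^{-1/2}\ge\epsilon/2-C\Xi^{-1/2}.
$$

This proves the bounds on $J$ and the domination by $C\,\mathbb P_*$.

It remains to integrate over the direction of the component of $\phi$ orthogonal to the channel vectors. The density of $(y,\omega)$ becomes proportional to

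$$
\omega^M\Big(1-\frac{\omega\|\gamma^{-1/2}(e_b-y)\|^2}{4N}\Big)_+^{N-M-1}\exp\Big(-\frac{\omega\|h\|^2}4+\frac{\omega^2(\phi^\dagger h)^2}{32N}\Big)\,J_N\,\frac{\langle|\chi_0(0)|^2\rangle}{a_1(N-1)} .
$$

Here $\phi^\dagger h=-i(e_b-y)^\dagger(e_b+y)$ is bounded. Since $0\le V_0^\dagger V_0\le\gamma$, (A1) shows that the last factor is bounded uniformly in $(y,\omega,N)$ and tends to a positive constant. On the unit sphere,

$$
\|\gamma^{-1/2}(e_b-y)\|^2+\|\gamma^{1/2}(e_b+y)\|^2=4q(y),
$$

because $\gamma_c+\gamma_c^{-1}=4/T_c-2$ and $\gamma_b^{-1}-\gamma_b=4r_b/T_b$. The density therefore converges pointwise to (9).

For $N\ge2M+2$, the inequality $|\phi^\dagger h|\le\|\phi\|\|h\|$ bounds the density by an $N$-independent multiple of $\omega^Me^{-\omega q/2}$, and $q\ge(1-|r_b|)^2>0$. Dominated convergence gives convergence in total variation, on the whole sphere and on every slice $|y_a|^2=\sigma$.
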